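\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Jt}{J_{\mathrm{tot}}}
\newcommand{\mt}{m_{\mathrm{tot}}}
\DeclareMathOperator{\cat}{cat}
\DeclareMathOperator{\dist}{dist}

\title[The Arclength of Total R-Tipping]{A Topological Lower Bound on the Arclength of Total R-Tipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For the rigidly shifting ODE $\dot x=f(x+\lambda(t))$, let $J(M)$ be the least arclength of a forcing of speed at most $M$ that tips some solution away from an attractor. Let $\Jt(M)$ be the least arclength that tips all of them. Let $\mu$ be the infimum of the tipping speeds, and assume that the states reachable at speeds below $\mu$ form a bounded set. For attracting planar limit cycles, and for connected attractors of generic $C^3$ vector fields, we prove that $\Jt\ge J+(k-1)E-O(1)$. Here $k$ is the Lusternik--Schnirelmann category of the attractor in its basin, and $E$ is the arclength needed to get a small fixed distance beyond that bounded set, which diverges as $M\downarrow\mu$. If no further barrier has to be crossed, then $\Jt\ge kJ-O(1)$. For every closed connected manifold we construct systems, with that manifold as an attractor of rest points, in which these bounds hold and are asymptotically attained.
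\end{abstract}

\maketitle

Zhang \cite{Z} (see also \cite{Zthesis}) found the exact trade off between the speed and the arclength of a forcing that tips the scalar equation $\dot x=f(x+\lambda(t))$ away from a rest point. When the attractor is larger than a point, there are two such trade offs. Alkhayuon and Ashwin \cite{AA} observed that a forcing may tip some phases of an oscillation and spare others, and they computed the thresholds of partial and total tipping numerically within a family of smooth ramps. We ask Zhang's question, over all forcing functions, about total tipping.

Any lower bound on the arclength needed to tip one solution also bounds the arclength needed to tip them all. One might expect little room for improvement, since every solution feels the same forcing at the same time. We show that the topology of the attractor gets in the way. At nearly critical speed, the solutions that cross a barrier together typically form a contractible set. The attractor must then cross in several batches, and each batch costs its own arclength. When there is a single barrier, the lower bound is multiplied by the Lusternik--Schnirelmann category.

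After two examples and the formal setting, we prove the bound under one geometric hypothesis. We verify that hypothesis for planar limit cycles (Theorem \ref{thm:planar}) and then for generic vector fields in any dimension (Theorem \ref{thm:generic}). Both results assume that the set reachable at subcritical speeds is bounded. Finally, we show that under the same geometric hypothesis the bound cannot be improved to leading order for any closed connected manifold (Theorem \ref{thm:tight}). We know of no earlier lower bound that separates the arclengths of partial and total tipping.

\section{Introductory Examples}

As in \cite{Z}, we put $y=x+\lambda$ and $u=\dot\lambda$, which gives
\begin{equation}\label{eq:control}
\dot y=f(y)+u(t).
\end{equation}
The \textbf{speed} of the forcing is $\|u\|_\infty$ and its \textbf{arclength} is $\int|u|\,dt$, where $|\cdot|$ is the Euclidean norm. Precise definitions of $J$ and $\Jt$ follow in Section \ref{sec:setting}.

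\subsection{Scalar Prototype}

\begin{example}\label{ex:scalar}
Let $\dot r=F(r)$ have an attracting rest point $a$ with basin $(-\infty,\beta)$, and let $-\mu$ be the minimum of $F$ on $[a,\beta]$. For $M>\mu$, Zhang's result is that
\begin{equation}\label{eq:zhang}
J(M)=\Phi_M(\beta),\qquad\text{where}\quad \Phi_M(r)=\int_a^r\frac{M}{M+F(\rho)}\,d\rho .
\end{equation}
We recall the reason in the form that we will use. If $\dot r\le F(r)+|u|$ and $|u|\le M$, then while $a\le r\le\beta$ we have $F(r)\le0$, and so
\begin{equation}\label{eq:calib}
\frac{d}{dt}\Phi_M(r)\le\frac{M(F(r)+|u|)}{M+F(r)}\le|u|.
\end{equation}
Equality holds for a push at full speed. The threshold speed $m_c(L)$ of \cite{Z} is the inverse function of $J$.
\end{example}

\subsection{Oscillator Prototype}

\begin{example}\label{ex:osc}
The base vector field studied in \cite{AA} is
\[
f(y)=(\gamma+i\omega)y-|y|^2y+|y|^4y,\qquad y\in\mathbb{C}.
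\]
Take $1/5<\gamma<1/4$. The radial part $F(r)=\gamma r-r^3+r^5$ has positive zeros $a,\beta$ and positive critical points $r_1,r_2$, with $r_1<a<r_2<\beta$. The circle $|y|=a$ attracts the punctured disk $0<|y|<\beta$.

Put $\mu=-F(r_2)$. The sum $F(r_1)+F(r_2)$ vanishes at $\gamma=1/5$ and increases with $\gamma$, so $F(r_1)>\mu$. For $\mu<M<F(r_1)$, no solution can be pushed inward past $r_1$. Hence, by \eqref{eq:calib}, a radial push is optimal and $J$ is given by \eqref{eq:zhang}. In particular,
\begin{equation}\label{eq:oscJ}
J(M)\sim\pi\mu\sqrt{\frac{2}{F''(r_2)(M-\mu)}}\qquad\text{as }M\downarrow\mu .
\end{equation}

Total tipping is possible at these same speeds. A rotating frame preserves $|u|$, so we may take $\omega=0$. Define $\xi\in[-\infty,\infty]$ by $\cos(\arg y)=\tanh\xi$. The constant controls $u=\pm M$ give
\[
\dot r=F(r)\pm M\tanh\xi,\qquad \dot\xi=\pm M/r .
\]
Fix $b>\beta$ with $F(b)>F(r_1)$, so that no solution returns from $r=b$. Put
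\[
M'=\frac{M+\mu}{2},\qquad M\tanh\xi_0=M',\qquad T=\int_{r_1}^b\frac{dr}{M'+F(r)} .
\]
As $M\downarrow\mu$ we have $T=O(J(M))$ and $\xi_0=o(T)$.

Apply $u=M$ for time $T$. Every solution that began with $\xi\ge\xi_0$ reaches $r=b$, and those which do not reach it end with $\xi\le\xi_0+MT/r_1$. Now apply $u=-M$. After a time $O(T)$ every remaining solution has $\xi\le-\xi_0$, and after a further time $T$ it has reached $r=b$. Thus $\Jt(M)=O(J(M))$.
\end{example}

This strategy passes through the slow region near $r_2$ twice. We will see that no forcing of nearly critical speed can avoid doing so.

\section{Formal Setting}\label{sec:setting}

Let $n\ge2$, and let $f:\R^n\to\R^n$ be $C^2$ with local flow $\varphi_t$. An \textbf{attractor} is a nonempty, compact, connected, invariant, asymptotically stable set $A$ whose basin $D$ is not all of $\R^n$. The basin is open and connected, and $A$ attracts its compact subsets uniformly.

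Controls belong to $L^1\cap L^\infty$. Thus $\lambda$ is any Lipschitz function of finite arclength with $\lambda(-\infty)=0$. A \textbf{trajectory} is a Carath\'eodory solution of \eqref{eq:control} on an interval. Its speed and arclength always mean those of its control.

We use the following standard compactness property without comment. A sequence of trajectories that lie in a compact set and have bounded speeds has a subsequence that converges locally uniformly to a trajectory, with weak-$*$ convergence of the controls.

\subsection{Tipping and Total Tipping}

\begin{definition}
Let $u$ be a control on $\R$. A maximal solution \textbf{issues from} $A$ if it approaches $A$ as $t\to-\infty$. It \textbf{tips} if it does not approach $A$ as $t\to\infty$, which includes blow up.

Let $J(M)$ be the infimum of the arclengths of controls of speed at most $M$ for which some solution issuing from $A$ tips. Let $\Jt(M)$ be the corresponding infimum when all of them are required to tip. With $\inf\emptyset=\infty$, put $\mu=\inf\{M:J(M)<\infty\}$ and
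\[
m_c(L)=\inf\{M:J(M)\le L\},\qquad \mt(L)=\inf\{M:\Jt(M)\le L\}.
\]
\end{definition}

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] A trajectory that stays in a compact subset of $D$ as $t\to\infty$, or as $t\to-\infty$, approaches $A$ in that limit.
\item[(b)] For each open neighborhood $W$ of $A$ there is $\delta>0$ with the following property. A trajectory that begins within $\delta$ of $A$, and has arclength at most $\delta$ on each unit time interval, stays in $W$.
\item[(c)] The two endpoints of a trajectory on $[t_0,t_1]$, $t_0<t_1$, can be moved to any sufficiently near points by a uniformly small change of control.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), since $u\in L^1$, every limit of time translates is a complete orbit of $f$ in a compact subset of $D$. By uniform attraction, such an orbit lies in $A$.

For (b), choose a compact neighborhood $K$ of $A$ whose forward orbit lies in a compact subset of $W\cap D$, and a time $T$ with $\varphi_T(K)\subset\operatorname{int}K$. For small $\delta$, Gronwall's inequality shows that a trajectory beginning in $K$ stays in $W$ for time $T$ and is then in $K$ again.

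For (c), add a small affine function $\ell(t)$ to $y(t)$. The control changes by $\dot\ell+f(y)-f(y+\ell)$.
\end{proof}

Parts (a) and (b) give $\mu>0$. Steering along a segment from $A$ to the complement of $D$ gives $\mu<\infty$.

\subsection{The First Barrier}

Let $\cR$ be the set of endpoints of trajectories that begin in $A$ and have speed less than $\mu$. By the definition of $\mu$, we have $\cR\subset D$. \emph{We assume throughout that $\cR$ is bounded.} This holds if $D$ is bounded, and also if $f(y)\cdot y/|y|\to-\infty$ as $|y|\to\infty$. We call $\Sigma=\partial\cR$ the \textbf{first barrier}.

\begin{lemma}\label{lem:R}
The set $\cR$ is an open neighborhood of $A$, it is the interior of $\overline\cR$, and $\overline\cR\subset D$. The points of any compact subset of $\cR$ can be reached from $A$ at speeds less than $\mu$ with uniformly bounded arclength. Both $\cR$ and $\overline\cR$ are forward invariant under controls of speed at most $\mu$.
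\end{lemma}

\begin{proof}
Invariance of $A$ gives $A\subset\cR$. Lemma \ref{lem:basic}(c) gives openness and the uniform bound. Applied to a short orbit of $f$, it also shows that $\varphi_\epsilon(q)\in\cR$ whenever $q\in\overline\cR$. Hence $\overline\cR\subset D$. If $q$ is interior to $\overline\cR$, then $\varphi_{-\epsilon}(q)\in\overline\cR$ for small $\epsilon$, so $q\in\cR$.

Given a trajectory of speed at most $\mu$, replace $u$ by $(1-\epsilon)u$. If the initial point is in $\overline\cR$, solving forward from nearby points of $\cR$ shows that the endpoint is in $\overline\cR$. If the initial point is in $\cR$, solving backward from the endpoint leads into the open set $\cR$, so the endpoint is in $\cR$.
\end{proof}

\begin{remark}
In particular $J(\mu)=\infty$. Under our boundedness assumption, $\mu$ is the intensity of attraction of Meyer and McGehee \cite{MM}, who introduced reachable sets as a measure of resilience. See \cite{YW} for recent developments.
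\end{remark}

Let $s(y)=\dist(y,\cR)-\dist(y,\R^n\setminus\cR)$ be the signed distance to $\Sigma$. We only consider $\eta>0$ so small that $A\subset\{s<-\eta\}$ and $\{s\le\eta\}\subset D$. A \textbf{crossing} is a trajectory in $\{|s|\le\eta\}$ that runs from $\{s=-\eta\}$ to $\{s=\eta\}$.

Define $E_\eta(M)$ as the infimum of the arclengths of trajectories of speed at most $M$ from $A$ to $\{s=\eta\}$. Every tipping solution issuing from $A$ contains a crossing, by Lemma \ref{lem:basic}(a). So $E_\eta$, like $J$, is finite and non-increasing on $(\mu,\infty)$.

\begin{lemma}\label{lem:log}
There are $c,C>0$ such that $E_\eta(M)\ge c\log\frac1{M-\mu}-C$ for $M>\mu$.
\end{lemma}

\begin{proof}
A trajectory from $A$ to $\{s=\eta\}$ contains a crossing, say of duration $\tau$. The trajectory with the same initial point as the crossing and with control $(\mu/M)u$ stays in $\cR$. If $\kappa>0$ is a Lipschitz constant for $f$ on $\{s\le\eta\}$, Gronwall's inequality gives $\eta\le(M-\mu)e^{\kappa\tau}/\kappa$.

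On the other hand, $\{|s|\le\eta\}$ is a compact subset of $D\setminus A$, so some $\varphi_T$ maps it to a set disjoint from itself. By Gronwall's inequality again, remaining in it for time $T$ costs at least some fixed arclength $\delta>0$. The crossing therefore costs at least $\delta(\tau/T-1)$.
\end{proof}

\begin{definition}
The system has a \textbf{single barrier} if for every sufficiently small $\eta$ there is a compact set $K$ such that
\begin{itemize}
\item for $M$ close enough to $\mu$, every trajectory from $A$ of speed at most $M$ that reaches $\{s=\eta\}$ first does so in $K$;
\item every point of $K$ can be steered out of $D$ at a speed less than $\mu$.
\end{itemize}
\end{definition}

In that case Lemma \ref{lem:basic}(c) bounds the cost of leaving $D$ from $K$ uniformly, so
\begin{equation}\label{eq:single}
J(M)\le E_\eta(M)+O(1)\qquad\text{as }M\downarrow\mu .
\end{equation}

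\subsection{Category}

A set is \textbf{contractible in $D$} if its inclusion into $D$ is homotopic to a constant. It is \textbf{inessential} if it lies in an open set that is contractible in $D$. Since $D$ is path connected, a finite disjoint union of compact inessential sets is inessential. In particular, so is every finite subset of $D$.

The \textbf{Lusternik--Schnirelmann category} $\cat_DA$ is the least number of open sets, each contractible in $D$, that cover $A$. Our normalization exceeds that of \cite{CLOT} by one.

If $A$ is a closed submanifold, then $\cat_DA$ equals the intrinsic category $\cat A=\cat_AA$. Indeed, a cover of $A$ can be thickened in a tubular neighborhood. Conversely, a homotopy with compact image in $D$ can be carried into that neighborhood by the flow and then projected to $A$. The category is $2$ for a circle or a sphere, and $m+1$ for an $m$-torus.

\section{Crossing the Barrier in Batches}

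For a control $u$ on $[-1,0]$ of speed at most $\mu$, let $\Sigma_u$ be the set of endpoints $y(0)$ of those trajectories with control $u$ that lie entirely in $\Sigma$.

\begin{definition}
The first barrier is \textbf{selective} if every $\Sigma_u$ is inessential.
\end{definition}

This is the geometric hypothesis mentioned in the opening. We first extend it to a neighborhood of $\Sigma$. For any control $u$ on $[-1,0]$, let $\Sigma_u^\eta$ consist of the endpoints of its trajectories that satisfy $s(y(t))\le\eta$ throughout and $s(y(0))\ge-\eta$. These sets increase with $\eta$.

\begin{lemma}\label{lem:thick}
If the first barrier is selective, then there is $\eta_0>0$ such that $\Sigma^{\eta_0}_u$ is inessential for every $u$ of speed at most $\mu+\eta_0$.
\end{lemma}

\begin{proof}
Otherwise there are $\eta_i\to0$ and controls $u_i$ of speed at most $\mu+\eta_i$ for which $\Sigma_{u_i}^{\eta_i}$ is not inessential. Pass to a weak-$*$ limit $u$, which has speed at most $\mu$. Choose an open set $V\supset\Sigma_u$ that is contractible in $D$.

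Each $\Sigma_{u_i}^{\eta_i}$ has a point outside $V$. A limit of the corresponding trajectories is a trajectory $y$ with control $u$ that lies in $\overline\cR$ and has $y(0)\notin\cR\cup V$. Since $\cR$ is forward invariant, $y$ never visits $\cR$. Thus $y(0)\in\Sigma_u\setminus V$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:main}
Suppose that $\cR$ is bounded and the first barrier is selective, and let $k=\cat_DA$. For each sufficiently small $\eta$ there is a constant $C$ such that
\begin{equation}\label{eq:main}
\Jt(M)\ge J(M)+(k-1)E_\eta(M)-C\qquad\text{for all }M>\mu .
\end{equation}
If the system also has a single barrier, then there is a constant $C$ such that for all $M>\mu$ and $L>0$,
\begin{equation}\label{eq:factor}
\Jt(M)\ge kJ(M)-C,\qquad \mt(L)\ge m_c\Big(\frac{L+C}{k}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Take $\eta\le\eta_0$. Since $J$ and $E_\eta$ are bounded for $M\ge\mu+\eta_0$, it suffices to treat $M\le\mu+\eta_0$. Fix a control $u$ of speed at most $M$, let $\mathcal Y$ be the set of its solutions issuing from $A$, and suppose that they all tip.

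If $V$ is open and contractible in $D$ and $t'\le t$, define the \emph{pullback} of $V$ from $t$ to $t'$ as follows. It is the set of states at time $t'$ whose solutions stay in $D$ during $[t',t]$ and end in $V$. The pullback is open. It is also contractible in $D$, because the solutions themselves deform it into $V$.

\emph{Step 1: the family $\mathcal Y$ has category at least $k$.}
Take $\delta$ from Lemma \ref{lem:basic}(b) for $W=\{s<-\eta\}$, and choose $\tau_0$ with $\int_{-\infty}^{\tau_0}|u|\le\delta$. Every member of $\mathcal Y$ stays in $W$ until time $\tau_0$. So does every solution that begins in $A$ at a time $t'<\tau_0$.

Suppose that open sets $U_1,\dots,U_r$, each contractible in $D$, cover $\{y(\tau_0):y\in\mathcal Y\}$. For some $t'$, all solutions with $y(t')\in A$ have $y(\tau_0)\in\bigcup U_j$. If not, letting $t'\to-\infty$ would produce a solution on $(-\infty,\tau_0]$ in $\overline W$ with $y(\tau_0)\notin\bigcup U_j$. That solution issues from $A$ by Lemma \ref{lem:basic}(a), a contradiction. The pullbacks of the $U_j$ to time $t'$ therefore cover $A$, and $r\ge k$. The case $r=0$ of this argument shows that $\mathcal Y$ is nonempty.

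\emph{Step 2: fewer than $k$ instants cannot meet every crossing.}
For $y\in\mathcal Y$, let $b_y$ be the first time at which $s(y)=\eta$. Let $a_y$ be the last earlier time at which $s(y)=-\eta$. Then $a_y>\tau_0$, and $y$ is a crossing on $I_y=[a_y,b_y]$.

If $t\in I_y$, then $y(t)\in\Sigma^\eta_{u(t+\cdot)}$. By Lemma \ref{lem:thick}, this set lies in an open set $V_t$ that is contractible in $D$ and does not depend on $y$. Suppose that every $I_y$ contains one of the times $t_1,\dots,t_r>\tau_0$. Then the pullbacks of $V_{t_1},\dots,V_{t_r}$ to time $\tau_0$ form a cover as in Step 1, so $r\ge k$.

\emph{Step 3: the costs add.}
We use the classical greedy argument for piercing intervals, usually attributed to Gallai. Define
\[
\tau_j=\inf\{b_y: y\in\mathcal Y,\ a_y>\tau_{j-1}\},\qquad j=1,2,\dots,
\]
for as long as this set is nonempty. Every $I_y$ with $\tau_{j-1}<a_y\le\tau_j$ contains $\tau_j$. If no $a_y$ exceeds $\tau_r$, then $\tau_1,\dots,\tau_r$ meet every $I_y$, and Step 2 gives $r\ge k$. Hence $\tau_1,\dots,\tau_{k-1}$ are defined, and some $\hat y\in\mathcal Y$ has $a_{\hat y}>\tau_{k-1}$.

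By Lemma \ref{lem:R}, each point of $\{s=-\eta\}$ can be reached from $A$ with speed less than $\mu$ and arclength at most a constant $C_0$. Every crossing of speed at most $M$ therefore costs at least $E_\eta(M)-C_0$. For every $\epsilon>0$ the interval $[\tau_{j-1},\tau_j+\epsilon]$ contains a crossing, so
\[
\int_{\tau_{j-1}}^{\tau_j}|u|\,dt\ge E_\eta(M)-C_0,\qquad j=1,\dots,k-1 .
\]
Steering from $A$ to $\hat y(a_{\hat y})$ and then following $\hat y$ gives a tipping solution, so
\[
\int_{\tau_{k-1}}^\infty|u|\,dt\ge J(M)-C_0 .
\]
The sum of these inequalities gives \eqref{eq:main}.

The first part of \eqref{eq:factor} follows from \eqref{eq:single} and the boundedness of $J$ away from $\mu$. For the second part, $\Jt(M)\le L$ implies $M>\mu$ and hence $J(M)\le(L+C)/k$.
\end{proof}

To verify selectivity we need to know how a trajectory can remain in $\Sigma$.

\begin{lemma}\label{lem:pmp}
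If $\Sigma_u$ is nonempty, then $u=\mu\nu$ almost everywhere for a unique $C^2$ curve of unit vectors $\nu(t)$. Every trajectory in $\Sigma$ with control $u$ satisfies, for all $t\in[-1,0]$,
\begin{equation}\label{eq:boundary}
\nu\cdot f(y)=-\mu,\qquad \dot y=f(y)+\mu\nu,\qquad \dot\nu=-(I-\nu\nu^{\mathsf T})Df(y)^{\mathsf T}\nu .
\end{equation}
\end{lemma}

\begin{proof}
We use the geometric form of the maximum principle \cite[Chapter 4]{LM}. Suppose that the endpoint of a trajectory of a $C^1$ system $\dot y=g(y,w)$, with compact control set, is on the boundary of the set attainable from the same initial point in the same time. Then there is a nowhere zero solution of $\dot p=-(D_yg)^{\mathsf T}p$ such that $w(t)$ maximizes $p(t)\cdot g(y(t),\cdot)$ for almost every $t$.

Apply this to $\dot y=\zeta(f(y)+u)$, with controls $\zeta\in[\frac12,2]$ and $|u|\le\mu$, along our trajectory, for which $\zeta=1$. The factor $\zeta$ only reparameterizes time, so the attainable set lies in $\overline\cR$. By Lemma \ref{lem:R}, the point $y(0)$ is not interior to $\overline\cR$, so the principle applies.

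Maximization in $u$ gives $u=\mu p/|p|$. Maximization at the interior value $\zeta=1$ gives $p\cdot(f(y)+u)=0$. With $\nu=p/|p|$ we obtain \eqref{eq:boundary}, first almost everywhere and then everywhere by continuity. The continuous curve $\nu$ is determined by $u$. It is $C^2$ because $(y,\nu)$ solves a $C^1$ equation.
\end{proof}

\begin{remark}
The two differential equations in \eqref{eq:boundary} are the known \emph{boundary system} of an ODE with bounded noise; see Kourliouros, Longo and Rasmussen \cite{KLR}. What we use is that all trajectories held in $\Sigma$ by one control share the same $\nu$.
\end{remark}

\section{Planar, Limit Cycle Version}

In the plane, selectivity follows from the Poincar\'e index. No genericity or hyperbolicity is needed.

\begin{theorem}[Planar, Limit Cycle Version]\label{thm:planar}
Let $A$ be an asymptotically stable periodic orbit of a $C^2$ vector field on $\R^2$, and assume that $\cR$ is bounded. For each sufficiently small $\eta$ there is $C$ such that
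\[
\Jt(M)\ge J(M)+E_\eta(M)-C\qquad\text{for all }M>\mu .
\]
In particular, $\Jt(M)-J(M)$ grows at least like a positive multiple of $\log\frac1{M-\mu}$ as $M\downarrow\mu$. If the system has a single barrier, then \eqref{eq:factor} holds with $k=2$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:main} and Lemma \ref{lem:log}, it suffices to prove selectivity. The basin contains no rest point, so $N=f/|f|$ maps $D$ continuously to the unit circle. By the theorem of turning tangents, $N|_A$ has degree $\pm1$ and is thus a homotopy equivalence.

Let $\Sigma_u$ be nonempty. By Lemma \ref{lem:pmp} it lies in the open set
\[
V=\{y: s(y)<\eta,\ \nu(0)\cdot f(y)<0\}.
\]
The map $N|_V$ omits the value $\nu(0)$, so it is homotopic to a constant.

Since $V$ has compact closure in $D$, the flow carries it into a tubular neighborhood of $A$. The inclusion of $V$ is therefore homotopic in $D$ to a map $g:V\to A$. Then $N|_A\circ g$ is homotopic to $N|_V$, and hence to a constant. It follows that $g$ is homotopic to a constant, and $V$ is contractible in $D$.
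\end{proof}

\begin{example}
In Example \ref{ex:osc}, take $\omega\neq0$. Then $\cR$ is the annulus $r_-<|y|<r_2$, where $r_-\in(r_1,a)$ solves $F(r_-)=\mu$. For small $\eta$ we have $F(r_--\eta)>\mu$, so the circle $|y|=r_--\eta$ cannot be reached at speeds close to $\mu$. From the circle $|y|=r_2+\eta$, a radial push of speed less than $\mu$ leaves the basin.

There is thus a single barrier, and the bound \eqref{eq:zhang} doubles:
\[
\Jt(M)\ge2\int_a^\beta\frac{M}{M+F(r)}\,dr-O(1)\qquad\text{as }M\downarrow\mu .
\]
By \eqref{eq:oscJ}, $m_c(L)-\mu$ is asymptotic to a constant multiple of $L^{-2}$. Hence
\[
\liminf_{L\to\infty}\frac{\mt(L)-\mu}{m_c(L)-\mu}\ge4 .
\]
\end{example}

\section{Generic Version in Any Dimension}

For a generic vector field, one control can hold at most four trajectories in the barrier. The proof is a dimension count of the kind used for generic observability \cite{Ae} and for prevalent embeddings \cite{SYC}.

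\begin{theorem}[Generic Version]\label{thm:generic}
Let $n\ge2$. There is a dense $G_\delta$ set $\mathcal G\subset C^3(\R^n,\R^n)$, in the topology of $C^3$ convergence on compact sets, with the following properties.
\begin{itemize}
\item For every $C^3$ field $f_0$, we have $f_0+P\in\mathcal G$ for Lebesgue almost every polynomial field $P$ of degree at most $14$.
\item If $f\in\mathcal G$, then every attractor of $f$ with $\cR$ bounded satisfies \eqref{eq:main} for all sufficiently small $\eta$, with $k=\cat_DA$. If there is a single barrier, it also satisfies \eqref{eq:factor}.
\end{itemize}
\end{theorem}

\begin{proof}
In Lemma \ref{lem:pmp}, put $\nu_0=\nu(0)$ and let $\Pi$ be the orthogonal projection onto $\nu_0^\perp$. Put $\nu_1=\dot\nu(0)$ and $\nu_2=\Pi\ddot\nu(0)$. For a point $y$, write $B=Df(y)^{\mathsf T}$ and $v=f(y)+\mu\nu_0$, and let $H$ be the Hessian of $\nu_0\cdot f$ at $y$. By \eqref{eq:boundary} and the time derivative of its last equation, every $y\in\Sigma_u$ satisfies
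\begin{align}
\nu_0\cdot f(y)&=-\mu,\label{eq:j0}\\
\Pi B\nu_0&=-\nu_1,\label{eq:j1}\\
\Pi Hv+\Pi B\nu_1-(\nu_0\cdot B\nu_0)\nu_1&=-\nu_2.\label{eq:j2}
\end{align}

Now regard $\mu>0$, the unit vector $\nu_0$, and $\nu_1,\nu_2\in\nu_0^\perp$ as free parameters. They range over a manifold of dimension $3n-2$. Let $\mathcal G$ consist of the fields for which \eqref{eq:j0}--\eqref{eq:j2} have at most four solutions $y$, whatever the parameters. For $f\in\mathcal G$ every $\Sigma_u$ is finite, so Proposition \ref{prop:main} gives the second property.

The space of parameters and of five distinct points is a countable union of compact sets. Hence the complement of $\mathcal G$ is a countable union of closed sets. It remains to prove the first property, which implies density.

Let $\mathcal P$ be the space of polynomial fields of degree at most $14$. Their $2$-jets at five distinct points can be prescribed independently. To adjust one jet, multiply a quadratic field by the cubes of four affine functions, each vanishing at one of the other points but not at the chosen one.

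Suppose that five distinct points solve \eqref{eq:j0}--\eqref{eq:j2} for $f=f_0+P$. At each point we retain $2n-1$ scalar equations, which are independent as functions of the $2$-jet of $f$ there.
\begin{itemize}
\item If $v\ne0$, retain all three conditions. The value of $f$ adjusts \eqref{eq:j0}. Its first derivative then adjusts \eqref{eq:j1}. Its second derivative then adjusts \eqref{eq:j2}, because $H\mapsto Hv$ maps the symmetric matrices onto $\R^n$.
\item If $v=0$, retain the $n$ equations $f(y)=-\mu\nu_0$ together with \eqref{eq:j1}.
\end{itemize}

In each of the $2^5$ cases we obtain $10n-5$ independent $C^1$ equations on a manifold of dimension $\dim\mathcal P+5n+(3n-2)$. Their solutions form a $C^1$ manifold of dimension $\dim\mathcal P-(2n-3)$, which is less than $\dim\mathcal P$. Its projection to $\mathcal P$ has measure zero.
\end{proof}

For example, if such a field has an attracting invariant $m$-torus with $\cR$ bounded and a single barrier, then $\Jt\ge(m+1)J-C$. The attractor in Theorem \ref{thm:generic} need not be a manifold.

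\section{Tightness on Every Closed Manifold}

We now construct systems in which a single linear ramp asymptotically attains \eqref{eq:main}. Let $X$ be a closed connected smooth manifold of dimension $m\ge1$, and let $k=\cat X$. The plan is to embed $X$ in Euclidean space and place a copy of Example \ref{ex:scalar} on each normal ray. A ramp is then slowed only near critical points of the height function in its direction. We need one height function with just $k$ critical values, and we need all height functions to have inessential critical sets.

\begin{lemma}\label{lem:height}
There is a smooth function $h:X\to[1,k]$ whose critical values are integers and whose critical set is inessential in $X$, such that at every critical point $p_0$,
\begin{equation}\label{eq:loj}
|h(p)-h(p_0)|=o(|dh(p)|)\qquad\text{as }p\to p_0 .
\end{equation}
\end{lemma}

\begin{proof}
Cover $X$ by open sets $U_1,\dots,U_k$ that are contractible in $X$, and take a subordinate partition of unity $\chi_1,\dots,\chi_k$. By Sard's theorem there are constants $|c_j|<1/(4k)$ with the following property. Wherever the functions $\chi_j+c_j$ with $j$ in some index set $S$ are all equal, no nontrivial combination of their differentials with coefficient sum zero vanishes.

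Put $g_j=\Lambda(\chi_j+c_j)$. For large $\Lambda$, compactness gives $c>0$ such that
\begin{equation}\label{eq:indep}
\Big|\sum_{j\in S}\alpha_j\,dg_j\Big|\ge c\max_{j\in S}|\alpha_j|\qquad\text{whenever }\sum_{j\in S}\alpha_j=0,
\end{equation}
at every point where the $g_j$, $j\in S$, differ by at most $1$. Also, wherever $g_j$ is the largest of the $k$ functions, we have $\chi_j>0$.

Let $\psi(x)=e^{1-1/x}$ for $x>0$ and $\psi(x)=0$ for $x\le0$. The equation $\sum_j\psi(g_j-t)=1$ defines a smooth function $t$ on $X$, with $\max_jg_j-1\le t<\max_jg_j$. Put
\[
w_j=\psi(g_j-t),\qquad w_j'=\psi'(g_j-t),\qquad h=\sum_jjw_j,\qquad \bar\jmath=\frac{\sum_jjw_j'}{\sum_jw_j'} .
\]
Differentiation gives $dh=\sum_jw_j'(j-\bar\jmath)\,dg_j$. The coefficients sum to zero. They vanish unless $g_j>t$, and the $g_j$ that exceed $t$ differ by less than $1$. So \eqref{eq:indep} gives
\[
|dh|\ge c\max_jw_j'|j-\bar\jmath| .
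\]

Thus $dh=0$ exactly when only one $w_j$ is positive. The critical set is the disjoint union of the compact sets $\{w_j=1\}\subset U_j$, so it is inessential. On $\{w_j=1\}$ we have $h=j$.

As $p$ tends to a point of $\{w_j=1\}$, we have $\bar\jmath\to j$ and $\max(g_i-t,0)\to0$ for $i\ne j$. Since $\psi(x)=x^2\psi'(x)$, it follows that
\[
|h-j|\le k\sum_{i\ne j}w_i=o\Big(\max_{i\ne j}w_i'\Big)=o(|dh|).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:embed}
There is a smooth embedding $G:X\to\R^N$ such that $\alpha h+v\cdot G$ has inessential critical set for every nonzero $(\alpha,v)\in\R\times\R^N$.
\end{lemma}

\begin{proof}
The case $v=0$ is Lemma \ref{lem:height}, so assume $|v|=1$. It is enough to make the critical sets totally disconnected. A compact totally disconnected set splits into finitely many disjoint compact pieces, each inside a coordinate ball, and so it is inessential.

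Take any smooth embedding $G_0:X\to\R^N$. For each coordinate of $G_0$, choose a countable dense set of regular values. Their level sets form a countable family of hypersurfaces. Every connected set with more than one point has infinitely many points on the union of these hypersurfaces.

Let $G=G_0+Q\circ G_0$, where $Q:\R^N\to\R^N$ is polynomial of degree at most $2N+1$. The $1$-jets of $Q$ at $N+1$ distinct points can be prescribed independently. Fix $N+1$ of the hypersurfaces, allowing repetitions, and require $\alpha h+v\cdot G$ to have distinct critical points, one on each.

This imposes $(N+1)m$ equations that are independent as functions of $Q$. The remaining unknowns are $\alpha$, $v$ and the points, of total dimension
\[
N+(N+1)(m-1)=(N+1)m-1 .
\]
So for almost every $Q$ there is no solution, for any choice of the hypersurfaces. For a small such $Q$, the map $G$ is still an embedding.
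\end{proof}

\begin{theorem}[Tightness]\label{thm:tight}
Let $X$ be a closed connected smooth manifold of positive dimension and category $k$, and let $\ell\ge1$ be an integer. There is a smooth gradient vector field on some $\R^n$ with an attractor of rest points diffeomorphic to $X$, a bounded basin, a selective first barrier, and $\mu=1$, such that for $0<\eta<1$ and as $M\downarrow1$,
\[
E_\eta(M)\sim\frac{\pi}{\sqrt{M-1}},\qquad J(M)\sim\frac{\ell\pi}{\sqrt{M-1}},\qquad \Jt(M)\sim\frac{(\ell+k-1)\pi}{\sqrt{M-1}} .
\]
For $\ell=1$ there is a single barrier, and $\Jt(M)/J(M)\to k$.
\end{theorem}

\begin{proof}
Put $\beta=\ell+1$. Choose a smooth function $F$ on $[0,\infty)$ such that
\begin{itemize}
\item $F(r)=-r$ near $0$, and $F<0$ on $(0,\beta)$;
\item $F\ge0$ on $[\beta,\infty)$, and $F=0$ on $[\beta+1,\infty)$;
\item $F(r)=-1+(r-i)^2$ near each $i=1,\dots,\ell$, and $|F|<1$ except at these $\ell$ points.
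\end{itemize}

Let $A$ be the image of $(h,\Lambda G):X\to\R^{1+N}$, and identify it with $X$. As $\Lambda\to\infty$, the embeddings $(h/\Lambda,G)$ converge smoothly to $(0,G)$, so they have tubular neighborhoods of a uniform radius. For large $\Lambda$, therefore, $A$ has a tubular neighborhood of radius greater than $\beta+1$.

In this neighborhood write $y=p+r\nu$, where $p\in A$, $r=\dist(y,A)$ and $\nu$ is a unit normal at $p$. Define $f(y)=F(r)\nu$ there and $f=0$ elsewhere. This is a smooth gradient field. The basin is $D=\{r<\beta\}$, and the projection $y\mapsto p$ is a deformation retraction of $D$ onto $A$.

\emph{Tipping one solution.}
Every trajectory satisfies $\dot r\le F(r)+|u|$, with equality for an outward normal push. Hence $\mu=1$ and $\cR=\{r<1\}$. By \eqref{eq:calib} with $a=0$, we have $E_\eta(M)=\Phi_M(1+\eta)$ and $J(M)=\Phi_M(\beta)$. Each point at which $F=-1$ contributes $\pi/\sqrt{M-1}+O(1)$ to these integrals. This gives the first two asymptotic formulas. If $\ell=1$, the set $K=\{r=1+\eta\}$ shows that there is a single barrier.

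\emph{Lower bound for total tipping.}
A trajectory in $\Sigma=\{r=1\}$ with $|u|\le1$ satisfies $0=\dot r=-1+u\cdot\nu$. So $u=\nu$ and $\dot y=0$, and $u$ is a constant unit vector normal to $A$ at $p$. Thus $\Sigma_u$ projects into the critical set of the height function $p\mapsto u\cdot p$, which is inessential by Lemma \ref{lem:embed}. The barrier is therefore selective, and \eqref{eq:main} gives the required lower bound for $\Jt$.

\emph{Upper bound for total tipping.}
Let $e$ be the first coordinate vector, so that $e\cdot p=h(p)$ on $A$. Let $u=0$ for $t<0$, and then apply $u=Me$. All solutions issuing from $A$ lie in $A$ at time $0$. The height $z=e\cdot y$ then obeys
\[
\dot z=M-1+q(y),\qquad q=1+e\cdot f\ge0 .
\]
The function $q$ vanishes only when $r=i\in\{1,\dots,\ell\}$ and $\nu=e$. In that case $p$ is a critical point of $h$, with $h(p)=j\in\{1,\dots,k\}$, and $z=i+j$. The zeros of $q$ therefore have heights in the set $Z=\{2,\dots,k+\ell\}$, which has $k+\ell-1$ elements.

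Near such a zero put $\sigma=|\nu-e|$, so that $e\cdot\nu=1-\sigma^2/2$. Then
\[
q=(r-i)^2+\tfrac12\sigma^2\big(1-(r-i)^2\big)\ge(r-i)^2+\tfrac14\sigma^2 .
\]
The gradient of $h$ on $A$ is the tangential part of $e$, or equivalently of $e-\nu$, so its length is at most $\sigma$. By \eqref{eq:loj}, as $y$ tends to the zero,
\[
z-i-j=(r-i)+(h(p)-j)-\tfrac12r\sigma^2=(r-i)+o(\sigma).
\]
The Cauchy--Schwarz inequality now gives $(z-i-j)^2\le(1+o(1))q$.

Since $q=1$ outside a compact set, it follows that for every $\epsilon\in(0,1)$ there is $c>0$, independent of $M$, such that on all of $\R^{1+N}$,
\[
\dot z\ge M-1+\min\{c,\ (1-\epsilon)\dist(z,Z)^2\}.
\]
Every solution begins with $z\ge1$. All of them therefore have $z\ge k+\beta+1$ after a common time
\[
\frac{(k+\ell-1)\pi}{\sqrt{(1-\epsilon)(M-1)}}+O(1).
\]
They are then outside $\overline D$, and we switch the control off. The arclength used is $M$ times this duration. As $\epsilon$ is arbitrary, the upper bound follows.
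\end{proof}

\begin{remark}
The factor $2$ in Theorem \ref{thm:planar} is attained by a hyperbolic limit cycle. Take $\ell=1$ and let $A$ be a round circle of radius $4$ about the origin of $\mathbb C$. Each height function has two nondegenerate critical points, so it satisfies \eqref{eq:loj}. The proof above applies with $Z=\{-3,5\}$ and with $z$ running from $-4$ to $7$, and it gives $\Jt\sim2J$. Adding $i\omega y$ to the field, with $\omega\ne0$, turns $A$ into a limit cycle. Passing to the rotating frame shows that this changes neither $J$ nor $\Jt$.
\end{remark}

\begin{remark}
For $\ell>1$, one batch crosses a later barrier while the next batch crosses an earlier one, and $\Jt/J\to1+(k-1)/\ell$. So the single barrier assumption cannot be removed from \eqref{eq:factor}, although \eqref{eq:main} remains tight.

The fields in Theorem \ref{thm:tight} are specially constructed, and we do not claim that a generic field attains the bound. We also do not know whether a generic field has a single barrier.
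\end{remark}

\end{document}
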